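# Optimal Trimming of High Degree Nodes for Random Walk Proximity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor search under personalized pagerank or hitting time slows down when it meets a node of high degree. Sarkar and Moore proposed making every node of degree above $\Delta$ a sink. In an undirected graph this changes the personalized pagerank at a remaining node $i$ by at most $d_i/(\Delta+1)$, and the error can indeed be a constant.

We show that the same maximum out-degree is compatible with a much smaller error. In every directed weighted graph, and for every restart probability $\alpha$, each high degree node can keep at most $\Delta$ of its out-edges, with new weights, so that all $n^2$ personalized pagerank values change by at most $2(1-\alpha)/\Delta$. No choice of edges can guarantee less than $(1-\alpha)/(\Delta+1)$. The proof combines a continuous form of Carathéodory's theorem with Brouwer's fixed point theorem.

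We also determine, up to constant factors, the best error for discounted hitting times and for a whole range of restart probabilities. Finally, once $\Delta$ exceeds a constant multiple of $\log n$, an algorithm based on sorting and scanning files attains error $O(1/\Delta)$ in $\tilde O(m\cdot\mathrm{poly}(\Delta/\alpha))$ operations on a graph with $m$ edges.

## 1 Introduction

Recommendation, link prediction and search in entity graphs all rank nodes by their proximity to a query node, and proximity is often defined by a random walk. The usual algorithms spread probability mass from a node to its out-neighbors. One node with a million out-neighbors can then dominate the cost of a query. It is natural to modify the graph once, before any query arrives, so that no node has more than $\Delta$ out-neighbors. How much accuracy must be lost?

Sarkar and Moore [14] replace the out-edges of every high degree node by a self-loop. If the graph is undirected and $S$ is the set of these sinks, they bound the error in personalized pagerank at $i\notin S$ by $d_i/\min_{s\in S}d_s$. This guarantee has three limits. It needs reversibility, it excludes the high degree nodes as targets, and it becomes trivial as $d_i$ approaches the threshold.

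We let each high degree node keep $\Delta$ of its own out-edges, with new probabilities, and call the result a *trimming*. Our first contribution is that every graph has a trimming with error at most $2(1-\alpha)/\Delta$ for every source and every target. Thus every directed graph has a reweighted subgraph of out-degree at most $\lceil 2/\epsilon\rceil$ that preserves its whole personalized pagerank matrix to within $\epsilon$ entrywise. A walk may pass through about $1/\alpha$ trimmed nodes, but their errors do not add up. The bound is optimal up to a factor $2+2/\Delta$.

Our second contribution is a pair of matching upper and lower bounds. The optimal error for discounted hitting times has order $\frac{1-\alpha}{\alpha}\min\{1,\frac1{\alpha\Delta}\}$. If one trimming must serve all restart probabilities above a small $\alpha_0$, the optimal pagerank error has order $\min\{1,\log(1/\alpha_0)/\Delta\}$.

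These upper bounds use a fixed point theorem. Our last contribution is a separate, efficient construction that achieves error $\epsilon$ with out-degree $O(1/\epsilon+\log n)$, again with no dependence on $\alpha$ in the degree.

Section 2 reviews the definitions and earlier work. Section 3.1 gives the existence theorems, and sections 3.2 and 3.3 give the algorithm and its analysis. Section 4 compares trimming with sinks and gives the lower bounds. The longer proofs are in the appendix.

## 2 Background and Related Work

**PERSONALIZED PAGERANK.** A graph has a set $V$ of $n\ge2$ nodes and a row-stochastic transition matrix $P$, whose $m$ positive entries are its edges. Unless stated otherwise, $P$ is arbitrary. For $\alpha\in(0,1)$ and a stochastic matrix $Q$, the personalized pagerank matrix is $\Pi_Q=\alpha(I-(1-\alpha)Q)^{-1}$. It is stochastic and satisfies

$$\Pi_Q=\alpha I+(1-\alpha)Q\,\Pi_Q. \tag{1}$$

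The entry $\Pi_Q(a,i)$ is the personalized pagerank of $i$ from the source $a$. We write $\Pi$ for $\Pi_P$. Bounds for single sources extend to start distributions by linearity. In an undirected graph with degrees $d_i$, reversibility gives $d_a\Pi(a,i)=d_i\Pi(i,a)$. We write $e_a$ for the unit vector at $a$, $x(C)=\sum_{i\in C}x_i$, and $y_+=\max\{y,0\}$.

**DISCOUNTED HITTING TIME.** Let $f_Q(a,S)$ be the probability that a walk from $a$, stopped with probability $\alpha$ before each step, reaches the set $S$. By Lemma 3.2 and Theorem 3.5 of [14], which hold for all graphs, the discounted hitting time $h_Q$ satisfies

$$h_Q(a,j)=\frac{1-f_Q(a,j)}{\alpha},\qquad f_Q(a,j)=\frac{\Pi_Q(a,j)}{\Pi_Q(j,j)}. \tag{2}$$

**SINKS AND LOCAL ALGORITHMS.** The closest earlier result is the sink bound above [14, Theorem 3.1 and Lemma 3.4]. For a single sink $s$, that paper also bounds the change in $h(a,j)$ by $d_j/(\alpha^2d_s)$. The local push method [2] and its recent accelerations [8, 12] answer one query on an undirected graph, also with error proportional to $d_i$. Sarlós et al. [15] store a short table of approximate values for each node. Vattani et al. [18] preserve personalized pagerank when nodes are removed, at the price of adding edges. None of these gives a subgraph of bounded out-degree with a uniform error bound.

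**SPARSIFICATION.** Spectral sparsifiers exist for undirected graphs [3] and for Eulerian directed graphs [6, 1], now with optimal size [13]. Graphical sketches use $\tilde O(n/\epsilon)$ edges [5, 11]. These results measure error in a Laplacian norm and bound the total number of edges. They do not bound the maximum degree: a star must keep all its edges. Zhang et al. [19] apply directed sparsification to pagerank experimentally. We know of no earlier entrywise $O(1/\Delta)$ guarantee that is independent of $n$, $\alpha$ and the degrees.

**ROUNDING AND SKETCHING.** We borrow several ideas. Enforcing only the few constraints that are in danger, and counting them with an $\ell_1$ bound, is due to Beck and Fiala [4]. Used on each row separately, this gives error $O(1/\Delta)$ per step of the walk and hence $O(1/(\alpha\Delta))$ overall. The difficulty addressed here is the removal of that factor $1/\alpha$. Thresholding an $\ell_1$ ball onto a low-dimensional complex is a known way to bound topological widths [17]. Our algorithm bounds a coordinate by the mass of its hash cell, as in [7], and refines only crowded cells, in the spirit of [9, 16]. Its rounded power iteration follows [15, 14].

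## 3 Proposed Work

Fix an integer $\Delta\ge1$. A *hub* is a node with more than $\Delta$ out-neighbors, and $S$ is the set of hubs. Let $\mathcal Q$ be the set of stochastic matrices $Q$ that agree with $P$ in all rows outside $S$ and vanish wherever $P$ does. This set is compact and convex.

A **trimming** is a matrix in $\mathcal Q$ with at most $\Delta$ positive entries in each row. For $Q\in\mathcal Q$, write $E_Q=\Pi_Q-\Pi$.

### 3.1 Effect of Trimming High Degree Nodes

**EFFECT ON PERSONALIZED PAGERANK.** Our main result is the following.

**Theorem 3.1.** *For every graph, every $\alpha\in(0,1)$ and every $\Delta\ge1$, there is a trimming $Q$ such that for all nodes $a$ and $i$,*

$$|\Pi_Q(a,i)-\Pi(a,i)|\;\le\;\frac{2(1-\alpha)}{\Delta}\,f_P(a,S)\;\le\;\frac2\Delta .$$

Say that a node $s$ is *exact* for $g:V\to\mathbb R$ if $(Qg)(s)=(Pg)(s)$. Nodes outside $S$ are exact for every $g$. With $\Delta$ edges, a hub can be made exact for any $\Delta-1$ functions, but in general not for all $n$ columns of $\Pi$. The first lemma shows that it only has to be exact for the columns in which its own error is large.

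**Lemma 3.2.** *Let $Q\in\mathcal Q$, $i\in V$ and $\delta>0$. Suppose that every hub $s$ with $|E_Q(s,i)|>\delta$ is exact for $\Pi(\cdot,i)$. Then $|E_Q(a,i)|\le\delta f_P(a,S)$ for all $a$.*

*Proof.* Subtracting (1) for $P$ from (1) for $Q$ gives

$$E_Q=(1-\alpha)QE_Q+(1-\alpha)(Q-P)\Pi. \tag{3}$$

Let $a$ maximize $|E_Q(a,i)|$, and call the maximum $\mu$. If $\mu>\delta$, then $a$ is exact for $\Pi(\cdot,i)$, so (3) gives $\mu\le(1-\alpha)\mu$. This is impossible, so $\mu\le\delta$.

Both functions $w=\delta f_P(\cdot,S)\pm E_Q(\cdot,i)$ are therefore nonnegative on $S$. Outside $S$ they satisfy $w=(1-\alpha)Pw$, so neither has a negative minimum. $\square$

Each row of $E_Q$ has $\ell_1$ norm at most 2, so few of its entries are large. However, which entries are large depends on the edges chosen at all hubs, so the requirement is circular. To resolve it by a fixed point, the sparse choice at a hub must vary continuously as constraints are switched on and off. The next lemma shows that continuity costs no extra edges.

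**Lemma 3.3.** *Let $\Sigma\subset\mathbb R^d$ be the probability simplex, $p^\circ\in\Sigma$, $g_1,\dots,g_N\in\mathbb R^d$, and let $k\ge0$ be an integer. Let $Z$ be the set of points of $[0,1]^N$ with at most $k$ nonzero coordinates. There is a continuous map $q:Z\to\Sigma$ such that every $q(z)$ has at most $k+1$ nonzero entries, and $\langle q(z),g_j\rangle=\langle p^\circ,g_j\rangle$ whenever $z_j=1$.*

The proof is in the appendix. We use it in the following form.

**Lemma 3.4.** *Let $(g_j)$ be a finite or countable family of functions on $V$. For each hub $s$ and index $j$, let $u_{s,j}:\mathcal Q\to[0,\infty)$ be continuous, and suppose that $\sum_ju_{s,j}(Q)\le\Delta$ for all $s$ and $Q$. Then there is a trimming $Q$ in which $s$ is exact for $g_j$ whenever $u_{s,j}(Q)>1$.*

*Proof.* Index the family by $1,2,\dots$, padding with zero functions if it is finite. Fix $N$, and define $z_s(Q)\in[0,1]^N$ by

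$$z_{s,j}(Q)=\min\{1,\;N(u_{s,j}(Q)-1)_+\}.$$

At most $\Delta-1$ of the numbers $u_{s,j}(Q)$ exceed 1. Hence $z_s(Q)\in Z$ for $k=\Delta-1$.

Apply Lemma 3.3 to the simplex on the out-neighbors of $s$, with $p^\circ=P(s,\cdot)$ and the restrictions of $g_1,\dots,g_N$. Call the resulting map $q_s$. Replacing each hub row of $Q$ by $q_s(z_s(Q))$ defines a continuous map $\mathcal Q\to\mathcal Q$. By Brouwer's theorem it has a fixed point $Q_N$. This is a trimming in which $s$ is exact for $g_j$ whenever $j\le N$ and $u_{s,j}(Q_N)\ge1+1/N$.

The trimmings form a compact set, so a subsequence of $(Q_N)$ converges to a trimming $Q$. If $u_{s,j}(Q)>1$, then $s$ is exact for $g_j$ in all late members of this subsequence, and hence in $Q$. $\square$

*Proof of Theorem 3.1.* Put $\delta=2(1-\alpha)/\Delta$, $g_i=\Pi(\cdot,i)$ and $u_{s,i}(Q)=|E_Q(s,i)|/\delta$. By (1), row $s$ of $E_Q$ is $1-\alpha$ times a difference of two probability vectors. Thus $\sum_iu_{s,i}(Q)\le\Delta$. Lemma 3.4 gives a trimming that meets the hypothesis of Lemma 3.2 for every $i$. $\square$

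The sink bound can be smaller than $2/\Delta$ at nodes of degree one or two. With unequal tolerances, one trimming recovers that bound as well.

**Theorem 3.5.** *If the graph is simple, undirected and unweighted, and $\Delta\ge7$, then there is a trimming with $|E_Q(a,i)|\le\min\{d_i,8\}/(\Delta+1)$ for all $a$ and $i$.*

**EFFECT ON HITTING TIME.** No further change to the graph is needed for hitting times.

**Theorem 3.6.** *The trimming of Theorem 3.1 satisfies, for all $a$ and $j$,*

$$|h_Q(a,j)-h_P(a,j)|\le\frac{1-\alpha}{\alpha}\min\Big\{1,\frac4{\alpha\Delta}\Big\}.$$

*Proof.* By (2),

$$f_Q(a,j)-f_P(a,j)=\frac{E_Q(a,j)-f_P(a,j)E_Q(j,j)}{\Pi_Q(j,j)}.$$

The numerator is at most $4(1-\alpha)/\Delta$ in absolute value, and the denominator is at least $\alpha$. Also, both probabilities lie in $[0,1-\alpha]$ if $a\ne j$, and both equal 1 if $a=j$. Now divide by $\alpha$. $\square$

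**EFFECT OF THE RESTART PROBABILITY.** The trimming above is chosen for one value of $\alpha$. If $\alpha$ is only known at query time, a logarithmic factor is lost.

**Theorem 3.7.** *For every graph, every $\alpha_0\in(0,1)$ and every $\Delta\ge1$, there is a single trimming $Q$ such that for all $\alpha\in[\alpha_0,1)$ and all $a,i$,*

$$|E_Q(a,i)|\le\frac{36\,(\log_2(1/\alpha_0)+3)}{\Delta}.$$

Theorems 3.5 and 3.7 are proved in the appendix.

### 3.2 Algorithm TRIM

Brouwer's theorem gives no efficient way to find $Q$. We now describe a construction in which each hub chooses its edges without knowing the choices of the others. We count arithmetic operations and comparisons, and $\tilde O$ hides factors polylogarithmic in $nK/\alpha$. The constants have not been optimized.

**Theorem 3.8.** *Let $K\ge\log_2n$ be an integer and let $\Delta\ge147K$. Algorithm TRIM reports failure with probability at most $1/n$. Otherwise it returns a trimming with $|E_Q(a,i)|\le17/K$ for all $a$ and $i$. It uses $\tilde O(mK^5/\alpha^3)$ operations.*

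Taking $K=\lfloor\Delta/147\rfloor$ gives error $O(1/\Delta)$ for every $\Delta\ge147\lceil\log_2n\rceil$.

**CELLS.** Let $L=\lceil\log_2K\rceil$. We use nested cells on levels $0,\dots,L$. There are $K$ cells on level 0, and each cell on level $\ell<L$ has $2^{\ell+3}$ children. Level $\ell$ therefore has $N_\ell=K2^{\ell(\ell+5)/2}$ cells.

Each node $j$ independently picks a uniformly random cell on level $L$. It belongs to that cell and to its ancestors, and $C_\ell(j)$ denotes its cell on level $\ell$. Empty cells are never stored. Put

$$\tau_\ell=\frac{4^{-\ell}}K,\qquad\theta_\ell=\frac{8\cdot2^{-\ell}}K,\qquad\gamma_\ell=\frac{(\ell+1)(\ell+2)}2,\qquad r_\ell=\Big\lceil\frac K{2^\ell\gamma_\ell}\Big\rceil .$$

Given a probability vector $x$ on $V$, we use the following terms.

- The *load* of a cell $C$ on level $\ell$ is $\sum_{i\in C}\min\{x_i,\tau_\ell\}$. The cell is *crowded* if its load is at least $\theta_\ell$.
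- A cell is *active* if it is on level 0 or its parent is crowded.
- The vector $x$ is *balanced* if, on every level $\ell$, any $r_\ell$ cells have total load less than $r_\ell\theta_\ell$.
- The *checks* of $x$ are the following linear functionals of a vector $y$. For each active cell $C$, on level $\ell$ say, take $y_i$ for every $i\in C$ with $x_i>\tau_\ell$. Also take the sum of $y_i$ over the remaining $i\in C$.

**ROUNDING.** Number the nodes so that every cell is an interval. Set

$$\eta=\frac{\alpha}{27K^5},\qquad M=\Big\lceil\frac2{\alpha\eta}\Big\rceil,\qquad T=\Big\lceil\frac{\ln(2/\eta)}\alpha\Big\rceil .$$

For a probability vector $y$, let $\mathrm{Round}(y)$ be the vector whose prefix sums are those of $y$ rounded down to multiples of $1/M$. It is a probability vector with at most $M$ nonzero entries.

> **TRIM**$(P,\alpha,K,\Delta)$
>
> 1. Draw the cells and renumber the nodes. Set $X_a=e_a$ for every node $a$.
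> 2. Repeat $T$ times, for all $a$ simultaneously: $X_a\leftarrow\mathrm{Round}\big(\alpha e_a+(1-\alpha)\sum_bP(a,b)X_b\big)$.
> 3. Compute $Y_a=\alpha e_a+(1-\alpha)\sum_bP(a,b)X_b$ for all $a$. If some $Y_a$ is not balanced, report failure.
> 4. For each hub $s$, choose a distribution $Q(s,\cdot)$ on at most $\Delta$ out-neighbors such that $Y'_s=\alpha e_s+(1-\alpha)\sum_bQ(s,b)X_b$ agrees with $Y_s$ on all checks of $Y_s$. Keep the other rows of $P$.

Each round of step 2 joins the edge file with the file of vectors $X_b$, then sorts and scans the result. As in RWDISK [14], it needs no random access to the graph. Step 4 is an ordinary Carathéodory reduction.

### 3.3 Approximation Error

The analysis brackets each coordinate between a concave function and a convex one. With $c_\ell=\sum_{t<\ell}\theta_t$, define

$$\varphi_j(x)=x_j+\min_{0\le\ell\le L}\Big(c_\ell+\sum_{i\in C_\ell(j)\setminus\{j\}}\min\{x_i,\tau_\ell\}\Big),\qquad\psi_j(x)=(x_j-1/K)_+ .$$

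On probability vectors, $\varphi_j$ is concave, $\psi_j$ is convex, and $\psi_j(x)\le x_j\le\varphi_j(x)$. The next lemma shows that $O(K)$ checks control all $2n$ of these functions.

**Lemma 3.9.** *A balanced probability vector $x$ has at most $146K$ checks, and $\varphi_j(x)\le x_j+16/K$ for all $j$. If a probability vector $y$ agrees with $x$ on these checks, then $\varphi_j(y)\le\varphi_j(x)$ and $\psi_j(y)\ge\psi_j(x)$ for all $j$.*

We must also control the rounding error and the failure probability. Let $\|z\|_*$ be the maximum of $|z(I)|$ over intervals $I$ of nodes.

**Lemma 3.10.** *After step 3, both $X_a$ and $Y_a$ are within $\eta$ of $\Pi(a,\cdot)$ in $\|\cdot\|_*$. On probability vectors, all loads and all the functions $\varphi_j,\psi_j$ are $9K^3$-Lipschitz in this norm.*

**Lemma 3.11.** *With probability at least $1-1/n$, every $Y_a$ is balanced.*

By Jensen's inequality, $\varphi_j(Y_a)$ and $\psi_j(Y_a)$ then satisfy the pagerank equation of the trimmed graph as an upper and a lower solution, up to rounding. The gap $16/K$ is therefore paid once, however long the walk. The appendix proves these lemmas and Theorem 3.8.

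## 4 Results

This section measures the guarantees against sinks and against the best possible trimming. All comparisons are worst-case bounds; we report no experiments.

### 4.1 Trimming vs. Sinks

Both transforms give maximum out-degree at most $\Delta$. Sinks need no computation and leave fewer edges, but their error need not tend to zero as $\Delta$ grows.

For example, let $\Delta\ge2$, give two nodes $s$ and $i$ the same $\Delta$ neighbors, and attach one more leaf to $s$. In this undirected graph $s$ is the only hub. Walks of length two show that $\Pi(s,i)\ge\alpha(1-\alpha)^2/3$, and making $s$ a sink reduces this value to zero. So no sharper analysis of sinks could give Theorem 3.1.

| | Sinks [14] | Trimming |
|---|---|---|
| Graphs | undirected | all |
| Targets | non-hubs | all |
| Pagerank error at $i$ | $d_i/(\Delta+1)$ | $2(1-\alpha)/\Delta$ |
| Hitting time error to $j$ | $d_j/(\alpha^2(\Delta+1))$ | $4(1-\alpha)/(\alpha^2\Delta)$ |

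Table 1: Guarantees at maximum out-degree $\Delta$. The sink bounds are written for unweighted graphs.

### 4.2 Lower Bounds

**Theorem 4.1.** *Let $\Delta\ge1$.*

*(a) For every $\alpha$, there is a graph on which every trimming has a pagerank error of at least $(1-\alpha)/(\Delta+1)$. There is an unweighted undirected tree on which every trimming has at least half this error.*

*(b) For every $\alpha$, every trimming of the undirected star with $\Delta+1$ leaves has a hitting time error of at least one ninth of the bound in Theorem 3.6.*

*(c) Let $\alpha_0\le1/5$ and $J=\lfloor\log_4(1/\alpha_0-1)\rfloor$. There is a graph on which every trimming has a pagerank error of at least $\frac1{12}\min\{1,J/\Delta\}$ for some $\alpha\in[\alpha_0,1)$.*

Thus the errors in Theorems 3.1, 3.6 and 3.8 have the optimal order. So does the error in Theorem 3.7 for $\alpha_0\le1/5$, once it is capped at the trivial bound 1.

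## 5 Conclusion

High degree nodes can be cut down to $\Delta$ out-edges at a cost of $\Theta((1-\alpha)/\Delta)$ in personalized pagerank. This holds in every graph and for all sources and targets at once. For $\Delta$ at least a constant multiple of $\log n$, error $O(1/\Delta)$ can be attained efficiently.

Two questions remain. The best asymptotic constant in Theorem 3.1 lies between 1 and 2, and we have not determined it. We also do not know a polynomial-time construction with error $O(1/\Delta)$, uniformly in $\alpha$, when $\Delta=o(\log n)$.

## 6 Appendix

**PROOF OF LEMMA 3.3.** We use a standard consequence of cellular approximation [10, Corollary 4.12]. Let $W$ be a subcomplex of a CW complex $F$, and suppose that every cell outside $W$ has dimension greater than $b$. Then any continuous map from a closed $b$-ball to $F$ that sends the boundary into $W$ is homotopic, with the boundary fixed, to a map into $W$.

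For $A\subseteq\{1,\dots,N\}$ with $|A|\le k$, put

$$F_A=\{p\in\Sigma:\langle p-p^\circ,g_j\rangle=0\text{ for all }j\in A\},\qquad W_A=\{p\in F_A:|\mathrm{supp}\,p|\le k+1\}.$$

The polytope $F_A$ contains $p^\circ$, and its faces make it a CW complex. The set $W_A$ is a union of faces, and $W_{A'}\subseteq W_A$ whenever $A\subseteq A'$.

A point $p\in F_A$ with support $U$ lies in the relative interior of the face $\{p'\in F_A:\mathrm{supp}\,p'\subseteq U\}$. That face is cut out of the nonnegative orthant of $\mathbb R^U$ by $|A|+1$ equations, so its dimension is at least $|U|-|A|-1$. Hence every open face outside $W_A$ has dimension greater than $k-|A|$. In particular $W_A$ contains all vertices of $F_A$ and is nonempty.

For disjoint $A,B$ with $|A|+|B|\le k$, let $Z(A,B)$ be the cube on which $z_j=1$ for $j\in A$, $z_j\in[0,1]$ for $j\in B$, and $z_j=0$ otherwise. These cubes form a finite cubical complex whose union is $Z$. By induction on $|B|$, we define $q$ so that it maps $Z(A,B)$ into $W_A$.

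If $B=\emptyset$, choose any point of $W_A$. Otherwise the boundary of $Z(A,B)$ consists of the cubes $Z(A,B\setminus\{j\})$ and $Z(A\cup\{j\},B\setminus\{j\})$ for $j\in B$. On this boundary $q$ is already defined and continuous, with values in $W_A$. Since $F_A$ is convex, $q$ extends to a continuous map $Z(A,B)\to F_A$. Since $|B|\le k-|A|$, the quoted fact replaces this extension by one into $W_A$ with the same boundary values.

The maps agree on common faces, so $q$ is continuous on $Z$. Finally, any $z\in Z$ lies in $Z(A,B)$ for $A=\{j:z_j=1\}$ and $B=\{j:0<z_j<1\}$. Thus $q(z)\in W_A$, as required. $\square$

**PROOF OF THEOREM 3.5.** Put $D=\Delta+1$ and $\delta_i=\min\{d_i,8\}/D$. Take $g_i=\Pi(\cdot,i)$ and

$$u_{s,i}(Q)=\frac{(E_Q(s,i))_++\mathbf 1[d_i>8]\,(-E_Q(s,i))_+}{\delta_i}.$$

For a hub $s$, reversibility gives $-E_Q(s,i)\le\Pi(s,i)\le d_i/d_s\le d_i/D$. So if $d_i\le8$, the error cannot be below $-\delta_i$. It follows that $|E_Q(s,i)|>\delta_i$ always implies $u_{s,i}(Q)>1$.

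A walk from $s$ under $Q$ starts at a non-leaf and uses only edges of the graph. Every visit to a leaf is therefore immediately preceded by a visit to a non-leaf. Hence $\Pi_Q(s,\cdot)$ gives the leaves mass at most $1/2$, and

$$\sum_iu_{s,i}(Q)\le D\sum_i\frac{\Pi_Q(s,i)}{\min\{d_i,8\}}+\frac D8\sum_i\Pi(s,i)\le\frac{3D}4+\frac D8\le\Delta,$$

where the last step uses $D\ge8$. Apply Lemma 3.4, and then Lemma 3.2 with $\delta=\delta_i$ for each $i$. $\square$

**PROOF OF THEOREM 3.7.** For $\lambda>0$, let $R_\lambda(Q)=\lambda((1+\lambda)I-Q)^{-1}$. This is the pagerank matrix for the restart probability $\beta=\lambda/(1+\lambda)$. Let $\Lambda=\{2^b\alpha_0:b=0,1,\dots\}$. Separating the terms with $\lambda<1$ from the others gives

$$\sum_{\lambda\in\Lambda}\frac1{1+\lambda}\le H:=\log_2(1/\alpha_0)+3.$$

Put $\delta=18H/\Delta$ and $\delta_t=\delta(3/2)^{t-1}$. For $\lambda\in\Lambda$ and $t\ge0$, let $E_{\lambda,t}=R_\lambda(Q)^t-R_\lambda(P)^t$. Both powers are stochastic, with diagonal entries at least $\beta^t$. Each row of $E_{\lambda,t}$ thus has $\ell_1$ norm at most $2(1-\beta^t)\le2t/(1+\lambda)$.

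We apply Lemma 3.4 with indices $(\lambda,t,i)$, where $t\ge1$. The test function is column $i$ of $R_\lambda(P)^t$, and $u_{s,(\lambda,t,i)}=|E_{\lambda,t}(s,i)|/\delta_t$. Since $\sum_{t\ge1}t(2/3)^{t-1}=9$, these numbers sum to at most $18H/\delta=\Delta$. Let $Q$ be the trimming obtained.

By (1), $R_\lambda(Q)^t=\beta R_\lambda(Q)^{t-1}+(1-\beta)QR_\lambda(Q)^t$, and likewise for $P$. Therefore

$$E_{\lambda,t}=\beta E_{\lambda,t-1}+(1-\beta)QE_{\lambda,t}+(1-\beta)(Q-P)R_\lambda(P)^t.$$

We show by induction that all entries of $E_{\lambda,t}$ are at most $\delta_t$ in absolute value. We have $E_{\lambda,0}=0$. Suppose the largest absolute entry $\mu$ of $E_{\lambda,t}$ exceeds $\delta_t$. The last term above vanishes at that entry, so $\mu\le\beta\delta_{t-1}+(1-\beta)\mu$. This gives $\mu\le\delta_{t-1}$, a contradiction.

Now let $\alpha\in[\alpha_0,1)$ and $\nu=\alpha/(1-\alpha)$. Choose $\lambda\in\Lambda$ with $c=\nu/\lambda\in[1/2,1]$. The Neumann series gives $R_\nu=\sum_{t\ge1}c(1-c)^{t-1}R_\lambda^t$ for both $P$ and $Q$. Every error at restart probability $\alpha$ is therefore at most

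$$\sum_{t\ge1}c(1-c)^{t-1}\delta_t=\frac{2c}{3c-1}\,\delta\le2\delta=\frac{36H}\Delta.\qquad\square$$

**PROOF OF LEMMA 3.9.** Level 0 contributes $K$ sums and at most $K$ single coordinates to the checks.

Because $x$ is balanced, level $\ell$ has at most $r_\ell-1\le K/(2^\ell\gamma_\ell)$ crowded cells. If it has any, then $r_\ell\ge2$, and their total load is less than $r_\ell\theta_\ell\le2(r_\ell-1)\theta_\ell$. Their children number at most $(r_\ell-1)2^{\ell+3}\le8K/\gamma_\ell$.

A node $i$ in one of these children with $x_i>\tau_{\ell+1}$ contributes at least $\tau_{\ell+1}$ to the load of the parent. The number of such nodes is thus at most

$$\frac{2(r_\ell-1)\theta_\ell}{\tau_{\ell+1}}=64\cdot2^\ell(r_\ell-1)\le\frac{64K}{\gamma_\ell}.$$

Since $\sum_{\ell\ge0}1/\gamma_\ell=2$, there are at most $2K+144K=146K$ checks.

Fix $j$. Since $r_L=1$, no cell on level $L$ is crowded. Let $\ell^*$ be the first level on which the cell of $j$ is not crowded. In the minimum defining $\varphi_j(x)$, the term for $\ell^*$ is less than $c_{\ell^*}+\theta_{\ell^*}=c_{\ell^*+1}\le16/K$. This proves $\varphi_j(x)\le x_j+16/K$.

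All later terms are at least $c_{\ell^*+1}$. The minimum is therefore attained at some $\ell\le\ell^*$, and the cell $C=C_\ell(j)$ is active. Let $B=\{i\in C\setminus\{j\}:x_i>\tau_\ell\}$. The functional $y\mapsto y(C\setminus B)$ is a check if $x_j\le\tau_\ell$, and a sum of two checks otherwise. Hence

$$\varphi_j(y)\le c_\ell+y(C\setminus B)+\tau_\ell|B|=c_\ell+x(C\setminus B)+\tau_\ell|B|=\varphi_j(x).$$

Finally, if $x_j>1/K=\tau_0$, then $y_j=x_j$. Otherwise $\psi_j(x)=0$. In both cases $\psi_j(y)\ge\psi_j(x)$. $\square$

**PROOF OF LEMMA 3.10.** Rounding lowers each prefix sum by an amount in $[0,1/M)$, so $\|\mathrm{Round}(y)-y\|_*\le1/M$. The unrounded update in step 2 fixes $\Pi$ and contracts the maximum row distance by the factor $1-\alpha$. The initial distance is at most 1. After $T$ rounds it is at most $(1-\alpha)^T+1/(\alpha M)\le\eta$. The vectors $Y_a$ come from one more unrounded update, so they obey the same bound.

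Each load has the form

$$x(C)-\sum_{i\in C'}(x_i-\tau_\ell)_+$$

with $C$ an interval and $C'=C$. The function $\varphi_j$ is a minimum of such expressions plus constants, with $C'=C\setminus\{j\}$. For two probability vectors $x$ and $y$, at most $2/\tau_\ell$ coordinates exceed $\tau_\ell$ in either vector, and each coordinate differs by at most $\|x-y\|_*$. The Lipschitz constant is thus at most $1+2/\tau_L\le9K^3$, because $2^L<2K$. The function $\psi_j$ is 1-Lipschitz. $\square$

**PROOF OF LEMMA 3.11.** The vectors $Y_a$ depend on the random cells through the rounding, so we first consider the fixed vector $x=\Pi(a,\cdot)$.

Fix a level $\ell$, write $r=r_\ell$ and $\gamma=\gamma_\ell$, and fix $r$ cells on this level. Their total load divided by $\tau_\ell$ is a sum of independent variables in $[0,1]$. Its mean is at most

$$\mu=\frac r{\tau_\ell N_\ell}=r\,2^{-\ell(\ell+1)/2}.$$

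Put $y=\frac34r\theta_\ell/\tau_\ell=6\cdot2^\ell r$. Then $e\mu/y=(e/6)2^{-\ell(\ell+3)/2}\le2^{-\gamma}$. By the Chernoff bound, the sum reaches $y$ with probability at most $(e\mu/y)^y\le2^{-6\cdot2^\ell\gamma r}$.

There are at most $(eN_\ell/r)^r$ ways to choose the cells. Using $r\ge K/(2^\ell\gamma)$, $e\gamma\le2^{\gamma+1}$ and $1+\ell(\ell+7)/2\le2\gamma$, we get

$$eN_\ell/r\le e\gamma\,2^{\ell(\ell+7)/2}\le2^{3\gamma}.$$

So the probability that some $r$ cells have total load at least $\frac34r\theta_\ell$ is at most $2^{-3\cdot2^\ell\gamma r}\le2^{-3K}$. A union bound over nodes and levels gives total probability at most $n(L+1)2^{-3K}\le n2^{-2K}\le1/n$.

Suppose none of these events occurs. By Lemma 3.10, replacing $\Pi(a,\cdot)$ by $Y_a$ changes each load by at most $9K^3\eta\le1/K^2\le\theta_\ell/4$. Hence every $Y_a$ is balanced. $\square$

**PROOF OF THEOREM 3.8.** Lemma 3.11 bounds the failure probability. Suppose that all $Y_a$ are balanced.

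*Step 4 is possible.* For a hub $s$, evaluate the at most $146K$ checks of $Y_s$ on the vectors $X_b$. By Carathéodory's theorem, the $P(s,\cdot)$-average of the resulting points is a convex combination of at most $146K+1\le\Delta$ of the points belonging to out-neighbors. Its coefficients give $Q(s,\cdot)$.

*Error.* For a non-hub $a$, put $Y'_a=Y_a$. Then $Y'_a=\alpha e_a+(1-\alpha)\sum_bQ(a,b)X_b$ for every node $a$. Fix $j$, and let $v(a)=\varphi_j(Y_a)$ and $\xi=18K^3\eta$. Lemma 3.9, concavity and Lemma 3.10 give, in that order,

$$
\begin{aligned}
v(a)&\ge\varphi_j(Y'_a)\\
&\ge\alpha\varphi_j(e_a)+(1-\alpha)\sum_bQ(a,b)\varphi_j(X_b)\\
&\ge\alpha\mathbf 1[a=j]+(1-\alpha)(Qv)(a)-\xi .
\end{aligned}
$$

The matrix $(I-(1-\alpha)Q)^{-1}$ is nonnegative and has row sums $1/\alpha$. Applying it yields $v(a)\ge\Pi_Q(a,j)-\xi/\alpha$. Consequently

$$\Pi_Q(a,j)\le\varphi_j(Y_a)+\frac\xi\alpha\le\Pi(a,j)+\eta+\frac{16}K+\frac\xi\alpha .$$

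The same argument for the convex function $\psi_j$, with the inequalities reversed, gives

$$\Pi_Q(a,j)\ge\psi_j(Y_a)-\frac\xi\alpha\ge\Pi(a,j)-\eta-\frac1K-\frac\xi\alpha .$$

Since $\eta+\xi/\alpha\le\frac1{27K^5}+\frac2{3K^2}\le\frac1K$, the error is at most $17/K$.

*Cost.* Each of the $T$ rounds sorts and scans $O(mM)$ records. Each nonzero entry of a vector contributes to at most $L+1$ loads or checks. Testing balance and evaluating the checks therefore takes $\tilde O(mM)$ operations.

For step 4, read the out-neighbors of a hub one at a time, with their weights. Whenever $146K+2$ are held, find an affine dependence among their check vectors by Gaussian elimination. Shift the weights along it until one becomes zero, and discard that neighbor. This preserves the total weight and the weighted sum of check vectors, and costs $O(K^3)$ per edge. The total is $\tilde O(mMT+mK^3)=\tilde O(mK^5/\alpha^3)$. $\square$

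**PROOF OF THEOREM 4.1.** In each example, a hub $s$ has more than $\Delta$ out-neighbors that can be reached from $s$ only through their direct edge from $s$. Every trimming makes one of them unreachable, so its pagerank and its hitting probability from $s$ become zero.

(a) Let $s$ point uniformly to $\Delta+1$ nodes, each of which has only a self-loop. Each has pagerank $(1-\alpha)/(\Delta+1)$ from $s$.

For the tree, join $s$ to $\Delta+1$ nodes and attach $w$ leaves to each of them. For such a node $i$, counting only walks that step to $i$ and then alternate between $i$ and its leaves gives

$$\Pi(s,i)\ge\frac{1-\alpha}{\Delta+1}\cdot\frac\alpha{1-(1-\alpha)^2w/(w+1)}.$$

As $w\to\infty$, the second factor tends to $1/(2-\alpha)>1/2$.

(b) For the center $s$ and a leaf $j$, the probability $f=f_P(s,j)$ satisfies

$$f=\frac{1-\alpha}{\Delta+1}+\frac{\Delta(1-\alpha)^2}{\Delta+1}f.$$

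Hence $f=\frac{1-\alpha}{1+\Delta\alpha(2-\alpha)}\ge\frac{1-\alpha}{1+2\alpha\Delta}$. By (2), the hitting time to a dropped leaf changes by $f/\alpha$. The claim follows because $(1+2x)\min\{1,4/x\}\le9$ for all $x>0$.

(c) Take groups $G_1,\dots,G_J$, each with $w=\lfloor\Delta/J\rfloor+1$ nodes, so that $Jw>\Delta$. From $s$, the walk moves to a uniform node of $G_\ell$ with probability $2^{-\ell}$, and stays at $s$ with probability $2^{-J}$. From a node of $G_\ell$, it returns to $s$ with probability $4^{-\ell}$ and otherwise stays in place.

A trimming drops the edge from $s$ to some node of some group $G_j$. Take $\alpha=1/(4^j+1)\ge\alpha_0$, and let $\pi=\Pi(s,\cdot)$. The equation $\pi=\alpha e_s+(1-\alpha)\pi P$, summed over $G_\ell$, gives

$$\pi(G_\ell)=\frac{2^{-\ell}}{4^{-j}+4^{-\ell}}\,\pi(s)\le2^{j-|\ell-j|}\pi(s).$$

Sum this bound over all groups, counting $s$ itself as the term $\ell=0$. We get $1\le3\cdot2^j\pi(s)$, and so $\pi(G_j)=2^{j-1}\pi(s)\ge1/6$. By symmetry, the dropped node had pagerank at least

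$$\frac1{6w}\ge\frac J{6(\Delta+J)}\ge\frac1{12}\min\{1,J/\Delta\}.\qquad\square$$
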